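# A Short Convergence Proof for the GILO Algorithm for Chemical and Phase Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GILO algorithm of McKinnon and Mongeau minimizes the Gibbs free energy of a mixture by alternating a local optimization with a global search below a tangent plane. Suppose that the problem is feasible, that both subroutines are exact, and that the Kuhn-Tucker points with no more phases than balance equations have finitely many objective values. Their main theorem states that the algorithm then stops at a global minimum. We give a short, self-contained proof for the unchanged algorithm, allowing reactions and several phase classes, each with a free energy differentiable on the open composition simplex. The proof rests on the fact that discarding redundant phases turns a Kuhn-Tucker point into another one. It does not track the number of phases between iterations, and it uses neither a constraint qualification nor the prior existence of a minimum. The same lemmas give both directions of the tangent-plane criterion.

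**Keywords:** Gibbs free energy, chemical and phase equilibrium, tangent-plane criterion, global optimization, finite termination.

## 1. Introduction

At fixed temperature and pressure, a mixture in equilibrium is divided into phases so as to minimize its Gibbs free energy (GFE). The unknowns are the number of phases and the class (liquid or vapour, say), composition and amount of each. Without reactions every substance is conserved, whereas with reactions the conserved quantities are the elements and the charge. In either case the minimization is generally non-convex.

The classical test for a global minimum is the tangent-plane criterion of Gibbs [5]. Baker et al. [1] proved it for non-reacting mixtures. Smith et al. [11] formulated it with reactions, and Jiang et al. [6] proved that version for one phase class. Mitsos and Barton [9] later interpreted the tangent plane through Lagrangian duality. Michelsen [8] based a numerical stability test on the first-order effect of splitting off a small trial phase.

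McKinnon and Mongeau [7] treated several phase classes, built the GILO algorithm on the criterion, and proved its finite convergence [7, Theorem 4]. We know of no other proof of that theorem. Similar alternations of local and global steps are used in sparse inverse problems. There Boyd et al. [2] bound the size of the iterates by Carathéodory's theorem, and Denoyelle et al. [4] prove finite termination under a non-degeneracy hypothesis. These results concern different algorithms.

As in [7], we show that the objective decreases strictly through a finite set of values. The argument is simplified in three ways.

* **No count of phases.** To place the values in that finite set, [7] uses a spanning argument to bound the number of phases through both branches of the improvement step and hence through the whole run. We observe instead that the output of the elimination step is itself a Kuhn-Tucker point, so the finiteness hypothesis applies to it directly.
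* **One calculation for splitting and for necessity.** For the descent of a phase split, and for the necessity of the criterion, [7] asks the reader to adapt a proof in [6]. The necessity also uses a constraint qualification. Here both follow from one transfer of matter between two phases, and the multipliers are constructed by hand.
* **Fewer prerequisites.** The convergence proof in [7] invokes the existence of a minimum, the constraint qualification, and the criterion for the nonsmooth minimum of the class energies. Ours uses one identity, the definition of the derivative, and Carathéodory's theorem.

The individual tools are not new. The identity is the reduced-cost formula of linear programming [3], and is essentially [7, Lemma 2], which was adapted from [6]. The transfer is the variation used by Gibbs and Michelsen, and the distinction between one-sided and two-sided variations is also due to Gibbs. Our contribution is the shorter route through them. No result of [6] or [7] is assumed.

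Section 2 states the problem. Section 3 proves two lemmas and deduces the criterion. Section 4 gives the algorithm and the convergence proof, which uses these lemmas but not the criterion. Section 5 contains two remarks on implementation, and Section 6 concludes.

## 2. The Free Energy Minimization Problem

We work with problem $P$ of [7], which covers both the reacting and the non-reacting case. Compositions lie in the open simplex

$$X=\Big\{x\in\mathbb R^n:\ x_i>0 \text{ for all } i,\ \ \sum_i x_i<1\Big\}.$$

For each class $\eta$ in a finite non-empty set $\tau$, a differentiable function $f_\eta:X\to\mathbb R$ gives the GFE of a unit amount. The conservation laws are given by an $m\times n$ matrix $A$ and a vector $b\in\mathbb R^m$. These are our standing assumptions. We do not need the further conditions in [7] on the rank of $A$, on second derivatives, or on behaviour at the boundary of $X$.

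Write

$$a(x)=\begin{pmatrix}Ax\\1\end{pmatrix},\qquad c=\begin{pmatrix}b\\1\end{pmatrix},\qquad f_M=\min_{\eta\in\tau}f_\eta .$$

A *solution* $S$ is a finite list of phases $(t_k,x_k,y_k)$, $1\le k\le K$, with class $t_k\in\tau$, composition $x_k\in X$ and amount $y_k\ge0$. A phase is *present* if $y_k>0$ and *empty* otherwise. The problem is

$$P:\qquad \text{minimize}\quad F(S)=\sum_k y_kf_{t_k}(x_k)\quad\text{subject to}\quad \sum_k y_k\,a(x_k)=c. \tag{1}$$

The last balance equation is $\sum_k y_k=1$, so every feasible solution has a present phase. Fixing $K$ and $t=(t_1,\dots,t_K)$ gives a problem $P^K_t$ in the amounts and compositions. We call $S$ a *KT point* if it satisfies the Kuhn-Tucker conditions of its own problem $P^K_t$.

## 3. The Tangent-Plane Criterion

For $\lambda\in\mathbb R^{m+1}$, define an affine function and the height of each class above it by

$$\Theta(x)=\lambda^Ta(x),\qquad D_\eta(x)=f_\eta(x)-\Theta(x).$$

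Call phase $k$ *tangent* (for $\lambda$) if $D_{t_k}(x_k)=0$ and $\nabla D_{t_k}(x_k)=0$. Tangency does not depend on the amount $y_k$.

**Lemma 1.** *For every $\lambda$ and every feasible $S$,*

$$F(S)=\lambda^Tc+\sum_k y_kD_{t_k}(x_k). \tag{2}$$

*Moreover, $S$ is a KT point with multiplier $\lambda$ if and only if its present phases are tangent and its empty phases satisfy $D_{t_k}(x_k)\ge0$. In that case $F(S)=\lambda^Tc$.*

**Proof:** The right side of (2) is the Lagrangian $F-\lambda^T\big(\sum_k y_ka(x_k)-c\big)$, which equals $F$ at feasible solutions. Its derivatives with respect to $y_k$ and $x_k$ are $D_{t_k}(x_k)$ and $y_k\nabla D_{t_k}(x_k)$. Since $X$ is open, the KT conditions say that the first is non-negative and vanishes when $y_k>0$, and that the second vanishes. The sum in (2) is then zero. □

In particular, a KT point determines $\Theta$: it is the tangent plane at any present phase.

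The next lemma moves an amount $\varepsilon$ of matter of composition $x_k$ from phase $j$ to phase $k$.

**Lemma 2 (Transfer).** *Let $j\ne k$ be phases of a feasible solution $S$, with phase $j$ present and tangent for $\lambda$. Form $S^\varepsilon$ by replacing $y_k$, $y_j$ and $x_j$ with*

$$y_k+\varepsilon,\qquad y_j-\varepsilon,\qquad x_j+\frac{\varepsilon}{y_j-\varepsilon}\,(x_j-x_k). \tag{3}$$

*For $\varepsilon\ge-y_k$ with $|\varepsilon|$ sufficiently small, $S^\varepsilon$ is feasible, and as $\varepsilon\to0$,*

$$F(S^\varepsilon)=F(S)+\varepsilon D_{t_k}(x_k)+o(\varepsilon).$$

**Proof:** The change preserves $y_j+y_k$ and $y_jx_j+y_kx_k$, and therefore the balance equations. For the stated $\varepsilon$ the amounts stay non-negative and the new composition stays in the open set $X$. In (2), term $k$ changes by $\varepsilon D_{t_k}(x_k)$. Term $j$ changes from $0$ to $(y_j-\varepsilon)D_{t_j}(x_j+O(\varepsilon))$, which is $o(\varepsilon)$ by tangency. □

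These lemmas give Theorems 1 and 2 of [7].

**Theorem 1 (Tangent-Plane Criterion).** *A feasible solution $S$ is a global minimum of $P$ if and only if it is a KT point whose plane satisfies $\Theta\le f_M$ on $X$. In that case $f_M$ is differentiable, with tangent plane $\Theta$, at the composition of each present phase.*

**Proof:** If $S$ is such a KT point, then every $D_\eta$ is non-negative. By Lemma 1, every feasible solution has value at least $\lambda^Tc=F(S)$.

Conversely, let $S$ be a global minimum and choose a present phase $j$. Small displacements of $x_j$ along $\ker A$ preserve feasibility. Hence $\nabla f_{t_j}(x_j)$ is orthogonal to $\ker A$, and so equals $A^T\alpha$ for some $\alpha$. Phase $j$ is then tangent for $\lambda=\big(\alpha,\ f_{t_j}(x_j)-\alpha^TAx_j\big)$.

Append any empty phase $(\eta,x,0)$ to $S$. Lemma 2 with $\varepsilon\downarrow0$ gives $D_\eta(x)\ge0$, so $\Theta\le f_M$. For a present phase $k\ne j$, Lemma 2 allows both signs of $\varepsilon$ and gives $D_{t_k}(x_k)=0$. Thus $x_k$ minimizes $D_{t_k}$ on the open set $X$, and phase $k$ is tangent. By Lemma 1, $S$ is a KT point.

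Finally, for each present phase $k$,

$$0\le f_M(x)-\Theta(x)\le D_{t_k}(x)=o(\|x-x_k\|),$$

which proves the last assertion. □

## 4. Algorithm

We use Carathéodory's theorem [10, Theorem 17.1] in the following form: a convex combination of points whose affine hull has dimension $d$ is a convex combination, with positive coefficients, of at most $d+1$ of them.

**Lemma 3 (Elimination).** *Let $S^*$ be a KT point with multiplier $\lambda$, and let $d\le m$ be the dimension of the affine hull of the points $Ax_k$ of its present phases. One can obtain a feasible solution $S$ by keeping at most $d+1$ of these phases and giving them new positive amounts. Every such $S$ is a KT point with multiplier $\lambda$, and $F(S)=F(S^*)$.*

**Proof:** By (1), $b$ is a convex combination of these points, so Carathéodory's theorem provides $S$. Its phases are still tangent, so Lemma 1 gives the rest. □

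The algorithm calls three procedures, specified as in [7].

* **LO** takes a feasible solution and returns a KT point with the same $K$ and $t$ and no larger value of $F$.
* **EL** takes a KT point $S^*$ and returns any $S$ as in Lemma 3.
* **GI** takes $\Theta$ and returns a pair $(t_0,x_0)\in\tau\times X$ with $D_{t_0}(x_0)<0$ if there is one. Otherwise it returns a pair minimizing $D_\eta(x)$.

**GILO Algorithm** (McKinnon and Mongeau [7])

**Step 0.** Choose a feasible solution $S'$ with at most $m+1$ phases.

**Step 1.** Set $S^*:=\mathrm{LO}(S')$, and let $\Theta$ be its tangent plane. Set $S:=\mathrm{EL}(S^*)$, and denote the phases of $S$ by $(t_k,x_k,y_k)$, $1\le k\le K$.

**Step 2.** Set $(t_0,x_0):=\mathrm{GI}(\Theta)$.

**Step 3.** If $f_M(x_0)\ge\Theta(x_0)$, stop and return $S$.

**Step 4.** Consider the linear system

$$\sum_{k=1}^K\gamma_k\,a(x_k)=a(x_0). \tag{4}$$

Form a new $S'$ from $S$ as follows, and return to Step 1.

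* **(i) Interchange.** If (4) has a solution $\gamma$, put $\varepsilon=\min\{y_k/\gamma_k:\gamma_k>0\}$. Replace each $y_k$ with $y_k-\varepsilon\gamma_k$, add the phase $(t_0,x_0,\varepsilon)$, and delete empty phases.
* **(ii) Split.** Otherwise choose any phase $j$ of $S$. Append $(t_0,x_0,0)$ and make the transfer (3) to it from phase $j$. Take $\varepsilon\in(0,y_j)$ small enough that the result is feasible and has a strictly smaller value of $F$.

The split is written in [7] with the parameter $\delta=\varepsilon/(y_j-\varepsilon)$. Substituting $\varepsilon=\delta y_j/(1+\delta)$ in (3) recovers the formulas given there.

**Theorem 2 (Convergence).** *Let $P$ be feasible and let LO and GI meet their specifications. Suppose that each problem $P^K_t$ with $1\le K\le m+1$ and $t\in\tau^K$ has finitely many objective values at KT points, and let $V$ be the finite set of all these values. Then every step of the GILO algorithm can be carried out, and it stops at a global minimum of $P$ after at most $|V|$ iterations.*

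**Proof:** Step 0 is possible because $X$ is convex: any feasible solution can be merged into one phase of composition $\sum_k y_kx_k$.

Consider an iteration that starts from a feasible $S'$. By Lemma 3, $S$ is a KT point with at most $m+1$ phases, all present and tangent, and $F(S)=F(S^*)$. Hence

$$F(S)=\lambda^Tc\in V\qquad\text{and}\qquad F(S)\le F(S'). \tag{5}$$

If every $D_\eta$ is non-negative on $X$, then Step 3 stops, and (2) shows that $S$ is a global minimum.

Otherwise GI returns a pair with $f_M(x_0)-\Theta(x_0)\le D_{t_0}(x_0)<0$, and Step 4 is reached. Both branches give a feasible solution of value below $F(S)$.

* In an interchange, the last row of (4) reads $\sum_k\gamma_k=1$, so $\varepsilon$ is defined and positive. The new amounts are non-negative, and (4) preserves the balance. Only the new phase contributes to the sum in (2), so the new value is $F(S)+\varepsilon D_{t_0}(x_0)<F(S)$.
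* In a split, Lemma 2 gives feasibility and the value $F(S)+\varepsilon D_{t_0}(x_0)+o(\varepsilon)<F(S)$ for all sufficiently small $\varepsilon>0$. Repeated halving of $\varepsilon$, or of $\delta$, therefore succeeds.

By (5), the successive values $F(S)$ form a strictly decreasing sequence in $V$. The algorithm thus stops within $|V|$ iterations. □

## 5. Remarks on Implementation

Neither remark is needed for Theorem 2.

**Other improvement steps.** The termination argument uses only that Step 4 returns a feasible solution of smaller value. Theorem 2 therefore holds, with the same set $V$, for any rule that does so, however many phases it adds. For example, one may always split and never solve (4). The counting argument of [7] does not cover this variant, because LO may then receive $m+2$ phases.

**Size of the local problems.** For the algorithm as stated, [7] also shows that LO never receives more than $m+1$ phases. For completeness, suppose inductively that $S^*$ has at most $m+1$. If $S$ has at most $m$, then Step 4 produces at most $m+1$. If $S$ has $m+1$, then EL kept every phase and $d=m$, so the vectors $a(x_k)$ span $\mathbb R^{m+1}$. System (4) is then solvable, and the interchange removes at least one phase while adding one.

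## 6. Conclusions

Once energy is measured from the current tangent plane, tangent phases cost nothing, whatever their amounts. Elimination therefore preserves the KT conditions, and either way of introducing a phase below the plane lowers the energy. This proves the convergence theorem of McKinnon and Mongeau under their finiteness hypothesis. It also shows that the choice between interchange and split controls the size of the local problems but is not needed for termination.
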